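# Optimal Kronecker Rank for Label Propagation on the Tensor Product of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Label propagation on the tensor product of $n$ graphs applies a matrix $(I-\alpha S)^{-1}$ whose order is exponential in $n$. Li et al. approximated this matrix with $k$ eigen-pairs of $S$ and identified the best ones. In this paper, we allow arbitrary sums of Kronecker products and determine how many terms are needed. For every $n\ge2$, the worst-case relative error with $r$ terms lies between $e^{-r\gamma}$ and an absolute constant times $(1+r\gamma)e^{-r\gamma}$. The rate $\gamma$ is an explicit function of $\alpha$ alone, with $1/\gamma\sim\frac{2}{\pi^2}\log\frac1{1-\alpha}$ as $\alpha\to1$. Thus any number of graphs can be handled at the rate that is optimal for two. The approximation uses real powers of the individual graphs. On every input, it multiplies the spectral and Frobenius errors of the optimal eigen-pair selection by at most the upper bound above.

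**Index Terms**—multi-relational learning, tensor product graph, label propagation, Kronecker rank, Zolotarev numbers, exponential sums

## 1 Introduction

Label propagation [2] infers the labels of vertices by smoothing a few observations over a graph. On the tensor product of $n$ graphs it scores $n$-way relations, with applications to hyperlink prediction and network alignment [1], [3]. The product graph is too large to form, so the solution must be approximated in a factored form.

The main theorem of Li et al. [1] finds the best approximation built from $k$ eigen-pairs of the product graph. However, a useful $k$ can be exponential in $n$. Truncating the Neumann series [6]–[8] removes the dependence on $n$, but accuracy $\epsilon$ then takes about $\log(1/\epsilon)/(1-\alpha)$ terms, where $\alpha$ is the propagation parameter. The objective of this study is to find the best approximation rate among all sums of Kronecker products. The contributions are as follows:

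- We determine the optimal worst-case error up to a factor logarithmic in that error, uniformly in $n$, $\alpha$ and the graph sizes. This gives the optimal number of terms with its leading constant (Theorem 1).
- We construct the approximation from one eigenvector of a weighted Hilbert matrix that does not depend on the graphs (Theorem 2).
- We reduce the approximation error and the estimation error bound of [1] by an exponentially small factor, for every input and every $k$ (Theorem 3 and Corollary 2).
- We show that adding a matrix of any fixed rank cannot improve the worst-case rate (Theorem 4). We also show that $\Theta(\log^2(1/\epsilon))$ terms are necessary and sufficient for absolute error $\epsilon$ when $\alpha$ is unrestricted (Corollary 3).

## 2 Problem formulation

**Notations and operators:** The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The imaginary unit is $\mathrm i$, and logarithms are natural. Classical facts used in the proofs are stated in Appendix A.

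**Tensor product graph (TPG):** For $i=1,\dots,n$, let $W^{(i)}$ be the symmetric nonnegative adjacency matrix of a graph with $I_i$ vertices, none isolated, and let $D^{(i)}$ be its degree matrix. Put
$$S^{(i)}=[D^{(i)}]^{-1/2}W^{(i)}[D^{(i)}]^{-1/2},\qquad S=\otimes_{i=1}^nS^{(i)},\qquad N=\prod_{i=1}^n I_i .$$
Each $S^{(i)}$ has its spectrum in $[-1,1]$ and has the eigenvalue $1$. The orthonormal eigen-pairs $(\lambda_j,\boldsymbol q_j)$ of $S$ are products of eigen-pairs of the factors.

**Kronecker rank:** A matrix $G$ has Kronecker rank at most $r$ if $G=\sum_{j=1}^r\otimes_{i=1}^nB_j^{(i)}$ for some real $I_i\times I_i$ matrices $B_j^{(i)}$.

**Learning task:** The input is a tensor in CP-form, $\boldsymbol y^0=\mathrm{vec}(\mathcal Y^0)=\sum_{l=1}^{r_0}\otimes_i\boldsymbol f_l^{(i)}$, and a set $\Omega$ of queried entries. This covers both tasks of [1], since a tensor with $r_0$ nonzero entries has this form.

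## 3 Label propagation on tensor product graph

For $\alpha\in(0,1)$, label propagation converges to $P\boldsymbol y^0$, where
$$A=(I-\alpha S)^{-1},\qquad P=(1-\alpha)A .$$
The LowrankTLP algorithm [1] keeps $k$ eigen-pairs, numbered $1,\dots,k$. It uses $\hat A=(I-\alpha\sum_{j\le k}\lambda_j\boldsymbol q_j\boldsymbol q_j^T)^{-1}$, so that
$$A-\hat A=\sum_{j>k}\frac{\alpha\lambda_j}{1-\alpha\lambda_j}\boldsymbol q_j\boldsymbol q_j^T. \tag{1}$$
By [1, Theorem 1], both norms of (1) are minimized by keeping the $k$ largest values of $\alpha|\lambda_j|/(1-\alpha\lambda_j)$. The spectral error is then $\alpha|\lambda^*|/(1-\alpha\lambda^*)$, the largest value not kept.

This error can decay very slowly. If all the graphs are bipartite, the eigenvalue $1$ of $S$ has multiplicity at least $2^{n-1}$. For every $k<2^{n-1}$, the spectral error is then the same as for $k=0$.

## 4 Label propagation with low Kronecker rank

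In this section, we first state the minimax problem and its solution. Next, we construct the approximation and combine it with the eigen-pair selection of [1]. Finally, we analyze the estimation error and prove the lower bound.

### 4.1 Optimization formulation

We measure an approximation $G$ of $A$ by its largest relative error over all inputs,
$$\mathrm{err}(G)=\max_{\boldsymbol y\ne0}\frac{\|G\boldsymbol y-A\boldsymbol y\|_2}{\|A\boldsymbol y\|_2}=\|I-G(I-\alpha S)\|_2 .$$
Define
$$\eta_r(n,\alpha)=\sup_{W^{(1)},\dots,W^{(n)}}\ \inf\{\mathrm{err}(G):G\text{ has Kronecker rank at most }r\},$$
where the supremum is over graphs of all sizes. Let $K(a)=\int_0^{\pi/2}(1-a^2\sin^2u)^{-1/2}du$, and put
$$\gamma=\gamma(\alpha)=\frac\pi2\,\frac{K(\sqrt{1-\alpha^2})}{K(\alpha)} .$$
The *Zolotarev number* $Z_r\in(0,1)$ is defined by $\gamma(Z_r)=r\gamma(\alpha)$. Lemma 1 gives
$$e^{-r\gamma}<Z_r<4e^{-r\gamma},\qquad \frac2{\pi^2}\log\frac{1+\alpha}{1-\alpha}<\frac1\gamma<\frac2{\pi^2}\log\frac{8}{1-\alpha}. \tag{2}$$

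**Theorem 1.** *For all $n\ge2$, $r\ge1$ and $\alpha\in(0,1)$,*
$$Z_r\ \le\ \eta_r(n,\alpha)\ \le\ 5312\,(r\gamma+4)\,e^{-r\gamma}.$$
*The upper bound is achieved by $g_r(S)$, where the scalar function $g_r$ depends only on $r$ and $\alpha$.*

*Proof.* The upper bound is (8) in Section 4.2. The lower bound is Theorem 4 with $k=0$. (End of Proof)

For $n=2$, the value $\eta_r(2,\alpha)=Z_r$ follows from known results on the Cauchy kernel [9]. The new assertion is that additional graphs cost at most a factor $O(\log(e/Z_r))$, however many there are.

**Corollary 1.** *For $0<\epsilon\le1/e$, the least $r$ with $\eta_r(n,\alpha)\le\epsilon$ satisfies*
$$\frac{\log(1/\epsilon)}{\gamma}<r\le\left\lceil\frac{\log(1/\epsilon)+\log\log(1/\epsilon)+12}{\gamma}\right\rceil .$$

*Proof.* The left inequality follows from Theorem 1 and (2). For the right one, put $u=\log(1/\epsilon)\ge1$. The function $(x+4)e^{-x}$ decreases for $x\geq0$, and at $x=u+\log u+12$ it is at most $17e^{-12}\epsilon$. Finally, $5312\cdot17<e^{12}$. (End of Proof)

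### 4.2 Selection of the exponents

Call $\chi(x)=x^a|x|^b$ a *power function* if $a\ge0$ is an integer and $b\ge0$ is real, with $0^0=1$. Since $\chi(xy)=\chi(x)\chi(y)$, diagonalizing the factors gives
$$\chi(S)=\otimes_{i=1}^n\chi(S^{(i)}). \tag{3}$$
Hence a combination of $r$ power functions of $S$ has Kronecker rank at most $r$.

Put $\beta=\alpha^2$. Because $1/(1-\alpha x)=(1+\alpha x)/(1-\beta x^2)$, it suffices to approximate $1/(1-\beta y)=\sum_{t\ge0}\beta^ty^t$ on $[0,1]$. Algorithm 1 replaces the positive integer exponents in this series by at most $m$ real ones.

---

**Algorithm 1: Select Exponents**

**Input:** $\alpha\in(0,1)$ and an integer $m\ge1$.

1. Set $\ell=2m\gamma$, $T=\lceil\ell/\log(1/\beta)\rceil$ and $v_t=\beta^t(1+t/T)^2$ for $t=1,\dots,T$.
2. Form $H=\big[\sqrt{v_tv_u}/(t+u)\big]_{t,u=1}^T$. Let $\theta$ be its $(m+1)$-th largest eigenvalue, with a real eigenvector $\boldsymbol x$.
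3. Let $t_1,\dots,t_d$ be the positive zeros of $\psi(z)=\sum_{t=1}^T\sqrt{v_t}\,x_t/(z+t)$.
4. Set $c_j=\sum_{t=1}^T v_t\frac{\psi(t)}{(t-t_j)\psi'(t_j)}$, reading the fraction as $1$ if $t=t_j$. Set $a_j=c_j/(1+t_j/T)^2$.

**Output:** $\phi(y)=1+\sum_{j=1}^da_jy^{t_j}$.

---

Lemma 1 gives $2\gamma>\log(1/\beta)$. Therefore $T\ge m+1$, and $\theta$ exists.

**Proposition 1.** $0<\theta\le16\pi\beta e^{-\ell}$.

*Proof.* For $\boldsymbol u\in\mathbb R^T$, put $f(w)=\sum_t(1+t/T)u_tw^{t-1}$. Then
$$\boldsymbol u^TH\boldsymbol u=\int_0^\alpha wf(w)^2\,dw,$$
so $H$ is positive definite.

The zeros of the Blaschke product $b_{2m}$ in Lemma 2 come in pairs $\pm w_j$. Hence $b_{2m}(\zeta)=b(\zeta^2)$, where $b$ is a Blaschke product with $m$ real zeros and $b^2\le Z_{2m}$ on $[0,\alpha]$.

Restrict $\boldsymbol u$ to the subspace, of codimension at most $m$, on which $f$ vanishes at these zeros. Then $f=bh$, where $h(w)=\sum_{t\ge0}h_tw^t$ is analytic on the closed unit disk. As $|b|=1$ on the unit circle, $\sum h_t^2\le4\|\boldsymbol u\|_2^2$. Hilbert's inequality gives
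$$\boldsymbol u^TH\boldsymbol u\le Z_{2m}\sum_{t,t'\ge0}\frac{\alpha^{t+t'+2}h_th_{t'}}{t+t'+2}\le4\pi\beta Z_{2m}\|\boldsymbol u\|_2^2 .$$
The Courant–Fischer theorem and (2) finish the proof. (End of Proof)

The next proposition is a form of the Adamjan–Arov–Krein theorem for a positive measure [15], [17], [18]. A direct proof is given in Appendix B.1.

**Proposition 2.** *The zeros $t_j$ are simple, $d\le m$, and every $a_j$ is positive. Define*
$$\mathcal E(h)=\sum_{t=1}^T\beta^th(t)-\sum_{j=1}^da_jh(t_j).$$
*If $h$ is analytic and bounded on $\mathrm{Re}\,z\ge0$, then*
$$|\mathcal E(h)|\le\frac\theta{2\pi}\int_{\mathbb R}\frac{|h(\mathrm i\tau)|}{1+\tau^2/T^2}\,d\tau . \tag{4}$$

**Theorem 2.** *The output of Algorithm 1 satisfies*
$$\max_{0\le y\le1}|1-(1-\beta y)\phi(y)|\le83\,(\ell+4)\,\beta e^{-\ell}.$$

*Proof.* The residual vanishes at $y=0$. Otherwise write $y=e^{-s}$ with $s\ge0$, and let $E(s)=\mathcal E(z\mapsto e^{-sz})$. Then
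$$1-(1-\beta y)\phi(y)=(\beta y)^{T+1}+(1-\beta y)E(s).$$
Since $\beta^T\le e^{-\ell}$ and $1-\beta y\le1-\beta+s$, the residual is at most
$$\beta e^{-\ell}+(1-\beta)|E(s)|+s|E(s)|. \tag{5}$$

By (4), $|E(s)|\le\theta T/2$. Also $(1-\beta)T\le\ell+1$, because $1-\beta\le\log(1/\beta)$. By Proposition 1, the second term of (5) is at most $8\pi(\ell+1)\beta e^{-\ell}$.

To bound the third term for $s>0$, we split $e^{-sz}$ into two parts. One has a small integral on the imaginary axis, and the other is small on the positive real axis. Put $p=\lceil\ell/2\rceil+1$ and $\delta=s/(2p)$, so that $p\ge2$ and $\ell+2\le2p\le\ell+4$. Let
$$\kappa(w)=\kappa_0\Big(\frac{\sin w}{w}\Big)^{2p},\qquad\text{normalized by }\int_{\mathbb R}\kappa=1 .$$
On $|w|\le\sqrt{3/p}$ we have $(\sin w/w)^{2p}\ge(1-w^2/3)^p\ge1-pw^2/3$. Integrating gives $\kappa_0\le\sqrt{3p}/4$. Define
$$h_1(z)=e^{-sz}\int_{-e}^{e}\kappa(u+\mathrm i\delta z)\,du,\qquad h_2(z)=e^{-sz}-h_1(z).$$

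*The first part.* Since $|\sin w/w|\le e^{|\mathrm{Im}\,w|}$ and $2p\delta=s$, the entire function $h_1$ is bounded on $\mathrm{Re}\,z\ge0$. As $\kappa\ge0$ on $\mathbb R$, we have $\int|h_1(\mathrm i\tau)|d\tau=2e/\delta$. Thus (4) gives
$$|\mathcal E(h_1)|\le\frac{e\theta}{\pi\delta}. \tag{6}$$

*The second part.* For $t>0$, shifting the contour gives $\int_{\mathbb R}\kappa(u+\mathrm i\delta t)du=1$. Using $|\sin w|\le e^{|\mathrm{Im}\,w|}$,
$$|h_2(t)|\le2\kappa_0\int_e^\infty\frac{du}{(u^2+\delta^2t^2)^p}\le\frac{2\kappa_0}{2p-3}\cdot\frac{e^{3-2p}}{e^2+\delta^2t^2}\le\sqrt6\,e^{3-2p}h_3(t),$$
where $h_3(z)=(e+\delta z)^{-2}$. The last step uses $2\kappa_0/(2p-3)\le\sqrt6/2$ for $p\ge2$.

Now $\sum_t\beta^th_3(t)\le\beta\int_0^\infty h_3=\beta/(e\delta)$, and (4) gives $|\mathcal E(h_3)|\le\theta/(2e\delta)$. Since the $a_j$ are positive,
$$|\mathcal E(h_2)|\le\sqrt6\,e^{3-2p}\Big(\sum_t\beta^th_3(t)+\sum_ja_jh_3(t_j)\Big)\le\frac{\sqrt6\,e^{2-2p}(2\beta+\theta/2)}{\delta}. \tag{7}$$

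Add (6) and (7) and multiply by $s=2p\delta$. Proposition 1 and the bound $e^{2-2p}\le\min(e^{-\ell},e^{-2})$ yield
$$s|E(s)|\le2p\,\big(16e+2\sqrt6+8\pi\sqrt6\,e^{-2}\big)\beta e^{-\ell}\le57(\ell+4)\beta e^{-\ell}.$$
The claim follows from (5), because $1+8\pi(\ell+1)+57(\ell+4)\le83(\ell+4)$. (End of Proof)

For $m=0$, take $\phi=1$, which satisfies the same bound with $\ell=0$. Define
$$g_1=1,\qquad g_{2m+2}(x)=(1+\alpha x)\phi(x^2),\qquad g_{2m+3}(x)=1+\alpha x\,g_{2m+2}(x),$$
and let
$$\varepsilon_r(\alpha)=\max_{|x|\le1}|1-(1-\alpha x)g_r(x)| .$$
Each $g_r$ is a combination of at most $r$ power functions.

We have $\varepsilon_1=\alpha$, and Theorem 2 bounds $\varepsilon_{2m+2}$. The residual of $g_{2m+3}$ is $\alpha x$ times that of $g_{2m+2}$. Hence, for $\iota\in\{0,1\}$,
$$\varepsilon_{2m+2+\iota}\le83(2m\gamma+4)\,\alpha^{2+\iota}e^{-2m\gamma}.$$
Since $\alpha<4e^{-\gamma}$ by Lemma 1 and $83\cdot4^3=5312$, every $r\ge1$ satisfies
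$$\mathrm{err}(g_r(S))\le\varepsilon_r(\alpha)\le5312\,(r\gamma+4)\,e^{-r\gamma}. \tag{8}$$

### 4.3 PowerTLP algorithm

Fix $k\ge0$ eigen-pairs, for example the optimal ones of [1]. Choose $\rho\in(0,1]$ with $|\lambda_j|\le\rho$ for all $j>k$. The choice $\rho=1$ is always valid, and a smaller $\rho$ gives the larger rate $\gamma(\alpha\rho)$.

Construct $g_r$ with $\alpha\rho$ in place of $\alpha$. Put $\tilde g(x)=g_r(x/\rho)$ and $R(x)=1-(1-\alpha x)\tilde g(x)$, and define
$$\tilde A=I+\alpha S\tilde g(S)+\sum_{j\le k}\frac{\alpha\lambda_jR(\lambda_j)}{1-\alpha\lambda_j}\boldsymbol q_j\boldsymbol q_j^T. \tag{9}$$
By (3), $\tilde A$ has at most $r$ more Kronecker terms than the expansion of $\hat A$ into $I$ and $k$ rank-one terms.

**Theorem 3.** *For all graphs, all $k\ge0$ and all $r\ge1$,*
$$\|A-\tilde A\|_2\le\varepsilon_r(\alpha\rho)\,\|A-\hat A\|_2,\qquad\|A-\tilde A\|_F\le\varepsilon_r(\alpha\rho)\,\|A-\hat A\|_F .$$
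*Moreover, $\mathrm{err}(\tilde A)\le\alpha\rho\,\varepsilon_r(\alpha\rho)$.*

*Proof.* The scalar identity $\frac1{1-\alpha x}-1-\alpha x\tilde g(x)=\frac{\alpha xR(x)}{1-\alpha x}$ gives
$$A-\tilde A=\sum_{j>k}R(\lambda_j)\frac{\alpha\lambda_j}{1-\alpha\lambda_j}\boldsymbol q_j\boldsymbol q_j^T .$$
For $j>k$ we have $|R(\lambda_j)|\le\varepsilon_r(\alpha\rho)$. Comparison with (1) proves the first two bounds. Multiplication by $I-\alpha S$ proves the third. (End of Proof)

---

**Algorithm 2: PowerTLP**

**Input:** $\{S^{(i)}\}$, $\{\boldsymbol f_l^{(i)}\}$, $\alpha$, $k$, $r$ and $\Omega$.

1. Diagonalize each $S^{(i)}$. Select $k$ eigen-pairs by [1, Algorithm 1], and choose $\rho$.
2. Use Algorithm 1 to write $1+\alpha x\tilde g(x)=\sum_{j=0}^r\omega_j\chi_j(x)$ with power functions $\chi_j$.
3. Compute $\chi_j(S^{(i)})\boldsymbol f_l^{(i)}$ for all $i,j,l$, and $\boldsymbol q_j^T\boldsymbol y^0$ for $j\le k$.
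4. Assemble $(1-\alpha)\tilde A\boldsymbol y^0$ from (3) and (9), in CP-form with $(r+1)r_0+k$ components.

**Output:** The entries indexed by $\Omega$.

---

### 4.4 Time and space complexity

We count operations in exact arithmetic. Algorithm 1 needs one eigenvector of a matrix of order $T=O(1+r\gamma/(1-\alpha))$ and the roots of a polynomial of degree less than $T$. Its output can be reused for all graphs.

After the eigen-pair selection of [1], steps 3 and 4 take $O(\sum_i(rr_0I_i^2+kr_0I_i))$ time. The queries take $O(n(rr_0+k)|\Omega|)$ time, and the storage is $O(\sum_i(I_i^2+(rr_0+k)I_i))$. Unlike in LowrankTLP, the cost of a query grows with $r_0$.

Table 1 compares the numbers of terms that guarantee $\mathrm{err}\le10^{-6}$ on all graphs. With $r$ terms, the Neumann series has worst-case error $\alpha^r$. The best polynomial with $r$ terms has worst-case error $1/\cosh(r\,\mathrm{arccosh}(1/\alpha))$, by Chebyshev's theorem. The entries are evaluations of these formulas and of our bounds, not experimental results.

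| $\alpha$ | Neumann series | Best polynomial | Theorem 2 | Lower bound |
|---|---|---|---|---|
| 0.9 | 132 | 32 | 22 | 14 |
| 0.99 | 1375 | 103 | 32 | 21 |
| 0.999 | 13809 | 325 | 42 | 28 |

**Table 1.** Number of Kronecker terms for relative error $10^{-6}$.

### 4.5 Error analysis of PowerTLP algorithm

#### 4.5.1 Estimation error bound

As in [1], assume $\boldsymbol y^0=P^{-1}\boldsymbol y^{true}+\boldsymbol z$, where $\boldsymbol z$ has independent $\mathcal N(0,\sigma^2)$ entries. Use the optimal $k$ eigen-pairs, and let $\tilde{\boldsymbol y}=(1-\alpha)\tilde A\boldsymbol y^0$.

**Corollary 2.**
$$\mathbb E\|\tilde{\boldsymbol y}-\boldsymbol y^{true}\|_2\le\varepsilon_r(\alpha\rho)\,(1-\alpha)\frac{\alpha|\lambda^*|}{1-\alpha\lambda^*}\,\mathbb E\|\boldsymbol y^0\|_2+\sigma\|P\|_F .$$

*Proof.* We have $\tilde{\boldsymbol y}-\boldsymbol y^{true}=(1-\alpha)(\tilde A-A)\boldsymbol y^0+P\boldsymbol z$. Apply Theorem 3 to the first term and Jensen's inequality to the second. (End of Proof)

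This multiplies the approximation term in [1, Theorem 3] by $\varepsilon_r(\alpha\rho)$. The noise term is unchanged, and it is also present for exact label propagation.

#### 4.5.2 Lower bound for factored approximations

**Theorem 4.** *Given $\alpha\in(0,1)$, $r\ge1$ and $k\ge0$, there are graphs $W^{(1)},W^{(2)}$ with the following property, whatever the remaining graphs are. Let $G=\sum_{j=1}^rB_j\otimes B_j'$, where $B_j$ acts on the first graph and $B_j'$ on the product of the others. Let $L$ have rank at most $k$. Then*
$$\mathrm{err}(G+L)\ge Z_r,\qquad\|A-G-L\|_2\ge Z_r/2 .$$

*Proof.* Take $\xi_0<\dots<\xi_r$ from Lemma 2, and put $\mu_p=\xi_p/\sqrt\alpha\in[-1,1]$. A 4-cycle with alternating weights $(1+\mu_p)/2$ and $(1-\mu_p)/2$ has all degrees equal to $1$. It has the eigenvalue $\mu_p$, with eigenvector $(1,1,-1,-1)$.

Let $W^{(2)}$ be the disjoint union of these $r+1$ cycles. Let $W^{(1)}$ be the disjoint union of $k(r+1)+1$ copies of $W^{(2)}$.

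Choose unit eigenvectors $\boldsymbol w_q$ of $\otimes_{i\ge2}S^{(i)}$ with eigenvalues $\mu_q$, using the eigenvalue $1$ of each graph with $i\ge3$. The equations $L(\boldsymbol u\otimes\boldsymbol w_q)=0$ for $q=0,\dots,r$ impose at most $k(r+1)$ linear conditions on $\boldsymbol u$. They therefore have a unit solution $\boldsymbol u_p$ in the $\mu_p$-eigenspace of $S^{(1)}$.

The $(r+1)\times(r+1)$ matrix
$$M_{pq}=\sum_{j=1}^r(\boldsymbol u_p^TB_j\boldsymbol u_p)(\boldsymbol w_q^TB_j'\boldsymbol w_q)$$
is singular. The quadratic form of $I-(G+L)(I-\alpha S)$ at $\boldsymbol u_p\otimes\boldsymbol w_q$ equals $1-(1-\xi_p\xi_q)M_{pq}$. Lemma 4 in Appendix B.2 now gives $\mathrm{err}(G+L)\ge Z_r$. The second bound follows from $\|I-\alpha S\|_2\le2$. (End of Proof)

In particular, fix $\alpha$ and $k$. Theorems 3 and 4 show that $\gamma$ is also the exact worst-case rate for the spectral-norm objective of [1], once $r$ Kronecker terms are added.

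#### 4.5.3 Bound independent of the propagation parameter

**Corollary 3.** *Let $r(\epsilon)$ be the least $r$ such that, for all $n$, all graphs and all $\alpha$, some $G$ of Kronecker rank at most $r$ satisfies $\|P-G\|_2\le\epsilon$. Then $r(\epsilon)=\Theta(\log^2(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* Let $M\ge1$ be the least integer with $1-\beta^M\ge\epsilon/4$, and put $\beta_1=\beta^M$. For $y\in[0,1]$,
$$\frac{1-\beta}{1-\beta y}=\frac{1-\beta_1}{1-\beta_1y^M}\cdot\frac{\sum_{t=0}^{M-1}(\beta y)^t}{\sum_{t=0}^{M-1}\beta^t}.$$
The last factor is $1$ if $M=1$. Otherwise it lies in $[y^M,1]$, and $1-\beta_1<\epsilon/2$ by the minimality of $M$. In both cases, dropping it changes the value by at most $\epsilon/2$.

Since $1-\alpha^M\ge\epsilon/8$, (2) gives $1/\gamma(\alpha^M)=O(\log(1/\epsilon))$. Theorem 2 with parameter $\alpha^M$ therefore supplies a function $\phi$ with $O(\log^2(1/\epsilon))$ terms and relative error at most $\epsilon/2$. Now use
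$$\frac{1-\alpha}{1-\alpha x}=\frac{1+\alpha x}{1+\alpha}\cdot\frac{1-\beta}{1-\beta x^2},$$
whose first factor lies in $[0,1]$. It follows that $G=\frac{1-\beta_1}{1+\alpha}(I+\alpha S)\phi(S^{2M})$ has error at most $\epsilon$.

Conversely, take $1-\alpha=\sqrt\epsilon$. Theorem 4 forces $Z_r\le2\sqrt\epsilon$. By (2), this gives $r\ge\log(1/\epsilon)\log(1/(4\epsilon))/(2\pi^2)$. (End of Proof)

## 5 Related work

Two categories of earlier results are closest to this study.

The first category approximates propagation on product graphs. The methods in [4], [5] truncate the spectrum of each graph, whereas [1] selects from the spectrum of the product. Kollias et al. [6] and Nassar et al. [7] observed that the Neumann series has low CP rank. El Hachimi et al. [8] study exact and approximate tensor-train ranks of product PageRank in the $\ell_1$ norm, allowing directed factors. Their general bound is $\lceil\log\epsilon/\log\alpha\rceil$. Their bound uniform in $\alpha$ assumes mixing and grows with $\log n$. For undirected graphs and the Euclidean norm, Corollary 3 has neither restriction.

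The second category comes from approximation theory. Beckermann and Townsend [10] bound singular values by Zolotarev numbers, and Proposition 1 follows that idea. Moussa [9] proved that these numbers give the exact minimax relative error for the two-variable Cauchy kernel. Theorem 4 transfers that obstruction to graphs and allows a low-rank correction. Shi and Townsend [11] bound tensor-train ranks through unfoldings, which does not give a comparable bound on Kronecker rank.

Exponential sums are the standard tool for inverting Kronecker *sums* [12], [13], and (3) is the multiplicative version of that device. Darrow [14] recently found the sharp leading number of exponentials for power laws on a half-line. These results concern Laplace transforms of densities. Here the measure is supported on the integers, and the aim is the exact rate for every $\alpha$.

Choosing exponents from a singular vector of a Hankel operator is due to Beylkin and Monzón [16], building on [15]. The related quadrature theory for positive measures appears in [17], [18]. Our additions are the weight $(1+t/T)^2$ and the splitting in Theorem 2, which turn an eigenvalue bound into a uniform relative error bound. To our knowledge, the rate $\gamma$ was not previously known to be attainable in Kronecker rank for $n\ge3$.

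## 6 Conclusion

In this study, we showed that label propagation on a tensor product of graphs has the same optimal Kronecker approximation rate for every $n\ge2$. Real powers of the individual graphs attain this rate, and they reduce the error of the optimal eigen-pair selection on every input. A factor $O(\log(e/Z_r))$ remains between the two bounds in Theorem 1, and we have not determined how much of it is necessary for $n\ge3$. The constants are not optimized, and the floating-point behavior of Algorithm 1 is not analyzed.

## Appendix A: Additional Definitions and Lemmas

A *Blaschke product* with zeros $w_j\in(-1,1)$ is the function $\prod_j(\zeta-w_j)/(1-w_j\zeta)$.

**Lemma 1** ([19, Chapter 5]). *The function $\gamma$ decreases from $\infty$ to $0$ on $(0,1)$, and*
$$\log\frac1a<\gamma(a)<\log\frac4a,\qquad\gamma(a)\,\gamma\Big(\frac{1-a}{1+a}\Big)=\frac{\pi^2}2 .$$

**Lemma 2** (Zolotarev; see [20]). *Let $b_r$ be the Blaschke product with zeros*
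$$\sqrt\alpha\,\mathrm{sn}\big((2j-r-1)K(\alpha)/r\big),\qquad j=1,\dots,r,$$
*where $\mathrm{sn}$ is the Jacobi function of modulus $\alpha$. These zeros are distinct and symmetric about $0$. On $[-\sqrt\alpha,\sqrt\alpha]$ we have $|b_r|\le\sqrt{Z_r}$, and there are points $\xi_0<\dots<\xi_r$ in this interval with $b_r(\xi_p)=(-1)^{r-p}\sqrt{Z_r}$.*

**Lemma 3** (classical).

1. *(Hilbert) For real $h_t$, $\sum_{t,u\ge1}|h_th_u|/(t+u)\le\pi\sum_t h_t^2$.*
2. *(Pick) For distinct $\xi_p\in(-1,1)$, the matrix $C=[1/(1-\xi_p\xi_q)]$ is positive definite. For any Blaschke product $b$, the matrix $[(1-b(\xi_p)b(\xi_q))C_{pq}]$ is positive semidefinite.*
3. *(Cauchy) If $B$ is the Blaschke product with zeros $\xi_p$, then $(C^{-1})_{pq}=C_{pq}/(B'(\xi_p)B'(\xi_q))$.*

## Appendix B: Proofs

### B.1 Proof of Proposition 2

*Proof.* The equation $H\boldsymbol x=\theta\boldsymbol x$ says that $\sqrt{v_t}\,\psi(t)=\theta x_t$. Hence
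$$\theta\psi(z)=\sum_t\frac{v_t\psi(t)}{z+t}. \tag{10}$$
Let $\mathcal H$ be the space of real rational functions that vanish at infinity and have no poles in $\mathrm{Re}\,z\ge0$. Give it the inner product
$$\langle f,g\rangle=\frac1{2\pi}\int_{\mathbb R} f(\mathrm i\tau)g(-\mathrm i\tau)\,d\tau .$$
Cauchy's formula gives $\langle f,(z+t)^{-1}\rangle=f(t)$ for $t>0$. By (10),
$$\sum_tv_t\psi(t)f(t)=\theta\langle f,\psi\rangle\qquad(f\in\mathcal H). \tag{11}$$

*Location of the zeros.* Suppose $z_0$ is a nonreal or multiple zero of $\psi$ with $\mathrm{Re}\,z_0>0$. Then
$$f(z)=\frac{z^2\psi(z)}{(z^2-z_0^2)(z^2-\bar z_0^2)}$$
belongs to $\mathcal H$, and the left side of (11) is nonnegative. The right side is
$$-\frac\theta{2\pi}\int_{\mathbb R}\frac{\tau^2|\psi(\mathrm i\tau)|^2}{|\tau^2+z_0^2|^2}\,d\tau<0,$$
a contradiction. Thus $t_1,\dots,t_d$ are simple, and they are the only zeros in the open right half-plane.

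*The error formula.* The rational function $U(z)=\psi(-z)/\psi(z)$ has modulus $1$ on the imaginary axis, after common factors are cancelled. It is bounded at infinity. By (10), the poles of $\theta U$ in the right half-plane are among the following points:

- At each $t\in\{1,\dots,T\}$ with $\psi(t)\ne0$, the residue is $-v_t$.
- At each $t_j\notin\{1,\dots,T\}$, the residue is $c_j$.
- At each $t_j\in\{1,\dots,T\}$, we have $x_{t_j}=0$, so $\psi(-z)$ is regular there. The residue is $c_j-v_{t_j}$.

Let $h$ be analytic and $O(|z|^{-2})$ on $\mathrm{Re}\,z\ge0$. Closing the contour to the right gives
$$\sum_tv_th(t)-\sum_jc_jh(t_j)=\frac\theta{2\pi}\int_{\mathbb R}h(\mathrm i\tau)U(\mathrm i\tau)\,d\tau . \tag{12}$$
For bounded $h$, applying (12) to $h(z)/(1+z/T)^2$ proves (4).

*Positivity of the weights.* Take $h(z)=z^2\psi(z)^2/(z^2-t_j^2)^2$. This function is nonnegative on the positive axis and vanishes at the other nodes. Also $h(t_j)=\psi'(t_j)^2/4>0$. On the imaginary axis,
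$$hU=-\frac{\tau^2|\psi(\mathrm i\tau)|^2}{(\tau^2+t_j^2)^2},$$
which is negative almost everywhere. Hence (12) gives $c_j>0$, and so $a_j>0$.

*Number of nodes.* For nonzero $\boldsymbol s\in\mathbb R^d$, put
$$f(z)=\psi(z)\sum_j\frac{s_j}{z^2-t_j^2}\in\mathcal H,\qquad u_t=\sqrt{v_t}\,f(t).$$
On the imaginary axis $f^2U=|f|^2$, and $f(t_j)=s_j\psi'(t_j)/(2t_j)$. Taking $h=f^2$ in (12) gives
$$\|\boldsymbol u\|_2^2=\theta\|f\|^2+\sum_jc_jf(t_j)^2>\theta\|f\|^2. \tag{13}$$

If $d>m$, we can choose $\boldsymbol s\ne0$ so that $\boldsymbol u$ is orthogonal to $m$ leading eigenvectors of $H$. Put $f^*(z)=\sum_t\sqrt{v_t}\,u_t/(z+t)$. Then $\|f^*\|^2=\boldsymbol u^TH\boldsymbol u\le\theta\|\boldsymbol u\|_2^2$, and
$$\|\boldsymbol u\|_2^2=\langle f,f^*\rangle\le\sqrt\theta\,\|f\|\,\|\boldsymbol u\|_2 .$$
This contradicts (13). Therefore $d\le m$. (End of Proof)

### B.2 The matrix inequality used in Theorem 4

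The following is a finite form of the lower bound in [9]. We prove it with the standard componentwise perturbation argument of Bauer and Skeel.

**Lemma 4.** *Let $\xi_0,\dots,\xi_r$ be as in Lemma 2. If a real $(r+1)\times(r+1)$ matrix $M$ is singular and $|1-(1-\xi_p\xi_q)M_{pq}|\le\eta$ for all $p,q$, then $\eta\ge Z_r$.*

*Proof.* Let $C=[1/(1-\xi_p\xi_q)]$ and $J=\mathrm{diag}((-1)^p)$. Absolute values and inequalities between arrays are entrywise.

By Lemmas 2 and 3(2), $C-Z_rJCJ$ is positive semidefinite. Hence the eigenvalues of $C^{-1}JCJ$ lie in $(0,1/Z_r]$. The numbers $B'(\xi_p)$ in Lemma 3(3) alternate in sign, so $|C^{-1}|=JC^{-1}J$. Thus $|C^{-1}|C$ is similar to $C^{-1}JCJ$ and has spectral radius at most $1/Z_r$.

Take $\boldsymbol u\ne0$ with $M\boldsymbol u=0$. Since $|C-M|\le\eta C$,
$$|\boldsymbol u|=|C^{-1}(C-M)\boldsymbol u|\le\eta\,|C^{-1}|\,C\,|\boldsymbol u| .$$
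Iterating this inequality shows that $\eta|C^{-1}|C$ has spectral radius at least $1$. Therefore $\eta\ge Z_r$. (End of Proof)
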